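# CRITICAL GRAPHS IN PARAMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Consider a generic one-parameter family of optimization problems with $n$ variables, $m\le n-2$ equality constraints and $s\ge1$ inequality constraints. Its generalized critical points belong to the five types of Jongen, Jonker and Twilt, and they form a graph which branches at the points of Types 2 and 5. We ask which finite graphs occur. In the absence of Type 5 the answer is complete: exactly the bipartite cubic graphs occur if $n-m$ is odd, and exactly the cubic graphs with a perfect matching if $n-m$ is even. We also fix one generic smooth inequality, defining a compact body with connected boundary in the space of variables and parameter, and list all graphs obtained by varying the objective alone. The list depends only on the parity of $n$ and on the number of points at which the linear independence constraint qualification fails. For Type 5 we have two partial results. If $n-m$ is odd, no compact component has a bridge. If $n-m=2$, a connected cubic graph occurs as a component with all vertices of Type 5 if and only if it has an orientable $s$-cycle double cover.

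*Key words:* Parametric Optimization, Generalized Critical Point, Linear Index, Quadratic Index, Bipartite Graph, Perfect Matching, Cycle Double Cover.

## 1. Introduction

Let $f,h_1,\dots,h_m,g_1,\dots,g_s$ be real $C^3$-functions of $z=(x,t)\in\mathbb R^n\times\mathbb R$. They define the family of problems

$$\mathcal P(t):\quad\text{Minimize } f(\cdot,t)\text{ on } M(t),\tag{1}$$

$$M(t)=\{x\mid h_i(x,t)=0,\ g_j(x,t)\ge0\ \text{ for all } i,j\}.\tag{2}$$

We call $(n,m,s)$ the *size* of the family and $d=n-m$ its *dimension*. We always assume $d\ge2$. Put $W=\{(x,t)\mid x\in M(t)\}$ and $J_0(z)=\{j\mid g_j(z)=0\}$.

**Definition 1.1** ([10]). A point $z\in W$ is a *generalized critical point* (g.c. point) if the vectors $D_xf$, $D_xh_i$ $(1\le i\le m)$, $D_xg_j$ $(j\in J_0(z))$ are linearly dependent at $z$. The set of g.c. points is denoted by $\Sigma$.

Suppose that the $x$-gradients of the active constraints are linearly independent (LICQ) at $z\in\Sigma$. Then there are unique multipliers with $D_xf=\sum\lambda_iD_xh_i+\sum_{j\in J_0(z)}\mu_jD_xg_j$. The point is of *Type 1* if no $\mu_j$ vanishes and the Hessian of the Lagrange function is nonsingular on the common kernel of these gradients. Then LI and LCI denote the numbers of negative and positive $\mu_j$, and QI and QCI the numbers of negative and positive eigenvalues of the restricted Hessian. Thus

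$$\mathrm{LI}+\mathrm{LCI}+\mathrm{QI}+\mathrm{QCI}=d.\tag{3}$$

Jongen, Jonker and Twilt [10, Theorem 2.1] showed that, for an open and dense set of data in the strong $C^3$-topology, only four other types occur. One $\mu_j$ may vanish (Type 2), one eigenvalue may vanish (Type 3), LICQ may fail with at most $n$ active constraints (Type 4), or $n+1$ constraints may be active (Type 5). The exact conditions are A1–A6, B1–B4, C1–C6 and D1–D4 of [10]. We call a family *generic* if all its g.c. points are of Types 1–5.

For a generic family, $\Sigma$ is a curve near the points of Types 1, 3 and 4. Three arcs meet at a point of Type 2, and $d+1$ arcs meet at a point of Type 5. A compact component of $\Sigma$ is therefore a circle or a finite graph, and we take the points of Types 2 and 5 as its vertices. Our question is: *which graphs arise in this way?*

The question is suggested by pathfollowing methods [4], which move inside one component of $\Sigma$. It has no counterpart for Kuhn–Tucker points, whose closure is generically a one-dimensional manifold with boundary [10, 11]. Branching appears only when multipliers of both signs are admitted, and the additional arcs may connect different Kuhn–Tucker curves [9]. We shall see that the index relations of [10] restrict these connections globally. When Type 5 is absent, we determine all the restrictions.

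We know of no earlier study of this question. Günzel [5] proved a universality theorem of another nature, which compares stationary point sets of nonlinear and of convex quadratic problems. The closest realization theorems concern generic maps into surfaces. Saeki [14] characterized their singular curves on closed manifolds, and Wrazidlo [16] determined how singular arcs can pair prescribed boundary points of a surface. In both cases the singular set does not branch, and both components of the map may be changed. For our map $(f,t)$ the second component is fixed, and the critical curves of the interior and of the boundary together form one graph.

The main theorems are stated in Section 2. The obstructions are derived in Section 3. In Section 4 we develop three modifications of the objective function, which yield the realization theorems in Section 5. Section 6 treats vertices of Type 5 in dimension two. We do not classify the graphs with such vertices in general; Section 6 relates one case of that problem to a conjecture in graph theory.

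## 2. The realization theorems

By a *cubic graph* we mean a nonempty finite graph all of whose vertices have degree three. Loops, multiple edges and several components are allowed. We also allow components which are circles without vertices. These are disregarded in the terms "bipartite" and "perfect matching", and in the next definition.

**Definition 2.1.** The *defect* $\operatorname{def}(G)$ of a cubic graph $G$ is the least number of edges whose deletion leaves a bipartite graph with a perfect matching. If $G$ has no perfect matching, then $\operatorname{def}(G)=\infty$.

A perfect matching is itself bipartite, so the defect is finite whenever one exists.

**Theorem 2.1** (*Obstructions*). *Let $C$ be a compact component of $\Sigma$ for a generic family.*

a. *If $d$ is odd, the edges of $C$ can be directed so that outdegree minus indegree is $\pm3$ at each point of Type 2 and $0$ at each point of Type 5. In particular, $C$ has a nowhere-zero $\mathbb Z_3$-flow and has no bridge.*

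b. *If $C$ contains no point of Type 5, then $C$ has a perfect matching, formed by the edges on which $\mathrm{LI}\equiv\mathrm{LCI}\pmod 3$.*

c. *If $C$ contains no point of Type 5, then $C$ is bipartite for odd $d$. For even $d$ it becomes bipartite when the edges containing a point of Type 4 are deleted.*

The converse holds even when the feasible sets are prescribed.

**Theorem 2.2** (*Realization with a given constraint*). *Let $n\ge2$, $m=0$, $s=1$, and let $g\in C^\infty(\mathbb R^{n+1},\mathbb R)$ have $0$ as a regular value. Suppose that $W=\{g\ge0\}$ is compact, that $N=\{g=0\}$ is nonempty and connected, and that $t|_N$ is a Morse function with $k$ critical points. A topological space is homeomorphic to $\Sigma$ for some $f$ with $(f,g)$ generic if and only if it is a cubic graph $G$ such that*

$$G\text{ is bipartite}\quad(n\text{ odd}),\qquad\qquad\operatorname{def}(G)\le k\quad(n\text{ even}).\tag{4}$$

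The $k$ critical points of $t|_N$ are exactly the points at which LICQ fails.

**Theorem 2.3** (*Realization for a given size*). *Fix a size with $d\ge2$ and $s\ge1$. For a cubic graph $G$ the following are equivalent.*

a. *For some generic family of this size, $G$ is homeomorphic to a union of components of $\Sigma$ containing no point of Type 5.*

b. *For some generic family of this size, with $W$ compact and without points of Type 5, $G$ is homeomorphic to the whole set $\Sigma$.*

c. *$G$ is bipartite ($d$ odd), or $G$ has a perfect matching ($d$ even).*

For $d\ge3$ a point of Type 5 has degree at least four, so its exclusion in Theorem 2.3 is automatic.

As an example, take the constraint $|x|^2+t^2\le1$, for which $k=2$. Every bipartite cubic graph is a critical set over this constraint, for every $n\ge2$. The complete graph $K_4$ has defect 2, so it occurs precisely for even $n$.

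The Petersen graph has defect 4. Indeed, up to symmetry its perfect matching consists of the five spokes. If the ends of each spoke get different colours, the monochromatic edges correspond to the monochromatic pairs among the five outer vertices, and the least number of these is four. Hence the Petersen graph never occurs over the ball, but for even $n$ it occurs over every body of Theorem 2.2 with $k\ge4$.

## 3. Analysis of the index relations

Let $\bar z=(\bar x,\bar t)$ be of Type 2, 3, 4 or 5. Near $\bar z$, the set $\Sigma\setminus\{\bar z\}$ consists of arcs of points of Type 1, which we call the *branches* at $\bar z$. Each branch has a constant index vector (LI, LCI, QI, QCI) and lies on one *side* of $\bar z$, namely $\operatorname{sign}(t-\bar t)$. Each of Sections 3.1–3.3 begins with the facts that we quote from [10, Sections 3.2–3.5].

We direct an arc of points of Type 1 towards increasing $t$ if $\mathrm{LI}+\mathrm{QCI}$ is even, and towards decreasing $t$ otherwise. So a branch is directed away from $\bar z$ exactly when

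$$\epsilon=\operatorname{sign}(t-\bar t)\cdot(-1)^{\mathrm{LI}+\mathrm{QCI}}\tag{5}$$

equals $+1$. Orienting solution curves by the parity of an index is a standard device (cf. [11]). What matters here is that the linear index is paired with the quadratic *coindex*.

### 3.1. Points of Type 2

There are three branches. The first two form a $C^2$-curve, lie on different sides, and have index vectors $(a+1,b,u,v)$ and $(a,b+1,u,v)$. On the third branch one constraint becomes inactive. This branch either has the vector $(a,b,u,v+1)$ and lies on the side of the first, or has the vector $(a,b,u+1,v)$ and lies on the side of the second (see (24) in [10]).

In both cases $\epsilon$ has the same value on all three branches. Thus $\bar z$ is a *source* or a *sink*. Moreover, $\mathrm{LI}-\mathrm{LCI}$ takes three consecutive values on the branches, so exactly one of them satisfies $\mathrm{LI}\equiv\mathrm{LCI}\pmod3$.

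### 3.2. Points of Types 3 and 4

There are two branches. They form a $C^2$-curve along which $J_0$ is constant, and they lie on the same side. Their index vectors are $(a,b,u+1,v)$ and $(a,b,u,v+1)$ for Type 3. They are $(a,b,u,v)$ and $(b,a,v,u)$ for Type 4.

The product of the two numbers $\epsilon$ is $-1$ for Type 3. By (3) it is $(-1)^d$ for Type 4. So the direction continues through $\bar z$, except at a point of Type 4 in even dimension, which is a source or a sink. In all cases the congruence $\mathrm{LI}\equiv\mathrm{LCI}\pmod 3$ holds on both branches or on neither.

### 3.3. Points of Type 5

Let $J_0(\bar z)=\{1,\dots,d+1\}$. There are $d+1$ branches, and $g_j$ is inactive on the $j$th one. There are nonzero numbers $\theta,\nu_1,\dots,\nu_{d+1}$ and distinct numbers $r_1,\dots,r_{d+1}$ with the following properties. The $j$th branch lies on the side $\operatorname{sign}(\theta\nu_j)$, it has $\mathrm{QI}=\mathrm{QCI}=0$, and its multipliers have the signs of $\nu_i(r_i-r_j)$, $i\ne j$. (In the notation of (50)–(54) in [10], $\nu_i=\mu_i$, $r_i=\beta_i/\mu_i$ and $\theta=D_tL$.)

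On the $j$th branch we obtain

$$\epsilon_j=\operatorname{sign}(\theta\nu_1\cdots\nu_{d+1})\cdot(-1)^{|\{i\,\mid\,r_i<r_j\}|}.\tag{6}$$

These signs alternate when the $r_j$ are put in increasing order. Hence $\sum_j\epsilon_j=0$ for odd $d$.

### 3.4. Proof of Theorem 2.1

For odd $d$, Section 3.2 shows that each edge carries a single direction. The degrees are given by Sections 3.1 and 3.3. If $C$ had a bridge, the sum of outdegree minus indegree over the vertices on one side of it would be $\pm1$. But this sum is divisible by three. This proves a.

By Section 3.2, the congruence in b holds either along a whole edge or nowhere on it. By Section 3.1, it selects exactly one branch at each vertex. This proves b.

Finally, without Type 5 every vertex is a source or a sink, and an edge along which the direction is not reversed joins a source to a sink. This proves c. □

The same count applies to pathfollowing on $0\le t\le1$. Let $d$ be odd, and let all g.c. points with $t\in\{0,1\}$ be of Type 1. Then a compact component of $\Sigma\cap\{0\le t\le1\}$ cannot have exactly one end point. No constraint qualification is needed for $0<t<1$.

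## 4. Modifications of the objective function

In Sections 4 and 5 we fix $g$ as in Theorem 2.2, and we call $f$ generic if $(f,g)$ is. All functions that we construct are of class $C^\infty$, and $t$ is always one of the local coordinates. The conditions for Types 1–3 are unaffected by such changes of coordinates and by multiplication of $g$ with a positive function. Indeed, they are statements about $f$ and its restrictions to the hypersurfaces $g(\cdot,t)=0$.

A point of Type 1 or 3 has *kind* $0$ if it lies in $\operatorname{int}W$. If it lies in $N$, it has kind $+$ or $-$ according to the sign of its multiplier.

Let $Z$ be one of the manifolds $\operatorname{int}W$ and $N$, and put $q=\dim Z-1$. Both are connected, since every component of $W$ meets $N$. Near a point of Type 1 in $Z$ there are coordinates $(w,\eta,y,t)$, with $w,y\in\mathbb R$ and $\eta\in\mathbb R^{q-1}$, in which

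$$f=c(t)\pm w^2+Q(\eta)+\sigma y,\qquad W=\{y\ge0\}.\tag{7}$$

Here $Q=\sum\pm\eta_i^2$, and $\sigma=\pm1$ is the kind. For $Z=\operatorname{int}W$, everything involving $y$ is omitted, here and below. To obtain (7), apply the Morse lemma with a parameter to $f|_Z$. If $Z=N$, use $g$ as a further coordinate, write $f-f|_{g=0}=\kappa g$ with $\kappa\neq0$, and put $y=|\kappa|g$.

The modifications below are related to the creation and elimination of cusps [2, 12, 14] and to the thin wrinkles of [3]. We give direct proofs, because $t$ and $g$ must stay fixed and no further g.c. points may appear.

### 4.1. Sheets

**Definition 4.1.** A *sheet* for $f$ is an open set $U\subset\mathbb R^{n+1}$ with a diffeomorphism $U\cong S\times B$. Here $S$ is an open two-dimensional disc and $B$ is an open ball about $0$ in $\mathbb R^{n-1}$. We require that $t$ depends only on $p\in S$, that

$$f(p,\beta)=\varphi(p)+E(\beta),\tag{8}$$

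and that one of the following holds.

S1. $U\subset\operatorname{int}W$, and $E$ is a nonsingular quadratic form.

S2. $\beta=(\eta,y)$, $W\cap U=\{y\ge0\}$, and $E=Q(\eta)+\sigma y$ as in (7).

S3. $(y,t)$ are coordinates on $S$, $W\cap U=\{y\ge0\}$, and $E$ is a nonsingular quadratic form.

We identify $S$ with $S\times\{0\}$ and choose a nowhere vanishing vector field $\xi$ on $S$ with $\xi t=0$. In case S3 we take $\xi=\partial/\partial y$.

A function $\rho$ on $S$ is *admissible* if $0$ is a regular value of $\rho$ and $t$ is a Morse function on $\rho^{-1}(0)$. In case S3 we also require $\rho_y\ne0$ and $\rho_t\ne0$ at the zeros with $y=0$.

**Lemma 4.1.** *Let $U$ be a sheet and let $K\subset S$ be compact. Suppose that $K\cup\{\xi\varphi=0\}$ meets each level of $t$ in a finite set. Then $K$ has a neighbourhood $V$ in $S$ with the following property. For every admissible $\rho$ which equals $\xi\varphi$ outside a compact subset of $V$, there is a function $\tilde f$, equal to $f$ outside a compact subset of $U$, such that:*

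a. *Near $S$ we have $\tilde f=\tilde\varphi(p)+E(\beta)$, and $\xi\tilde\varphi=\rho$ near $\rho^{-1}(0)$.*

b. *In cases S1 and S2, the g.c. points of $\tilde f$ in $U$ form the curve $\rho^{-1}(0)\subset S$. They are of Types 1 and 3. Their kind is $0$ in case S1 and $\sigma$ in case S2.*

c. *In case S3, they form the subset $\{y=0\}\cup\{\rho=0,\ y>0\}$ of $S$. The zeros of $\rho$ with $y=0$ are of Type 2, and all other points are of Types 1 and 3.*

**Proof.** Cover $K$ by finitely many relatively compact open rectangles $R_i=I_i\times T_i$, in coordinates $(w,t)$ with $\xi=\partial/\partial w$. By the finiteness assumption we may choose $T_i$ so short that, for some nondegenerate closed interval $I_i'\subset I_i$, the strip $A_i=I_i'\times\overline{T_i}$ misses $K\cup\{\xi\varphi=0\}$.

Choose functions $\omega_i(w)$ with support in $I_i'$ and integral one. Choose functions $0\le\theta_i\le1$ with compact support in $R_i$ and with sum one near $K$. Let $L>|\xi\varphi|$ on $\bigcup R_i$.

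Given $\varepsilon>0$, take $V\subset\bigcup R_i$ so small that $\sum\theta_i=1$ on $V$, that $V$ misses all $A_i$, and that $V$ meets each segment $I_i\times\{t\}$ in a set of length less than $\varepsilon$. The last requirement can be met uniformly in $t$, since $K$ is compact and has finite intersection with each level.

Let $\rho$ be as in the statement. On $V$, compose it with an increasing function that is the identity on $[-L,L]$ and is bounded by $2L$ in absolute value. This changes $\rho$ neither near its zeros nor where it equals $\xi\varphi$. So we may assume $|\rho-\xi\varphi|\le3L$. Put

$$e_i=\theta_i\,(\rho-\xi\varphi),\qquad \bar e_i(t)=\int e_i(w,t)\,dw,\qquad \psi_i(w,t)=\int_{-\infty}^{w}\big(e_i(w',t)-\omega_i(w')\bar e_i(t)\big)\,dw'.$$

Each $\psi_i$ has compact support in $R_i$, and $|\bar e_i|\le3L\varepsilon$. Hence $\psi=\sum\psi_i$ is $O(\varepsilon)$, with a constant independent of $V$ and $\rho$. For $\tilde\varphi=\varphi+\psi$ we have

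$$\xi\tilde\varphi=\rho-\sum_i\omega_i\bar e_i.\tag{9}$$

The last sum is $O(\varepsilon)$ and is supported in the compact set $\bigcup A_i$. On that set $\rho=\xi\varphi$ is bounded away from zero. So, for small $\varepsilon$, the functions $\xi\tilde\varphi$ and $\rho$ have the same zeros and agree near them.

Fix, independently of $\varepsilon$, a function $\chi$ with compact support in $B$ and equal to one near $0$. Put

$$\tilde f=f+\chi(\beta)\psi(p).\tag{10}$$

This gives a. Since $\psi D\chi=O(\varepsilon)$, the following holds for small $\varepsilon$. In cases S1 and S3, $D_\beta\tilde f\ne0$ for $\beta\ne0$. In case S2, $\partial\tilde f/\partial y$ has the sign $\sigma$ everywhere, and $D_\eta\tilde f\ne0$ for $y=0$, $\eta\ne0$. Consequently all g.c. points in $U$ lie in $S$, and they are the points listed in b and c.

It remains to check the types. Consider a zero of $\rho$, with $y>0$ in case S3. If $\rho_w\ne0$, it is of Type 1. If $\rho_w=0$, admissibility gives $\tilde\varphi_{wt}\ne0$ and $\tilde\varphi_{www}\ne0$. This is condition B4 of [10], and the point is of Type 3.

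On the line $y=0$ in case S3, the multiplier is a positive multiple of $\tilde\varphi_y$, and the restricted Hessian is that of $E$. So the points with $\rho\ne0$ are of Type 1. At a zero of $\rho$, the full Hessian is nonsingular because $\rho_y\ne0$. The curve $\rho=0$ crosses $N$ with the nonzero speed $dy/dt=-\rho_t/\rho_y$. These are conditions A5 and A6 of [10], and the point is of Type 2. □

### 4.2. Chords and zigzags

**Lemma 4.2.** *Let $f$ be generic and let $z\in Z$ be of Type 1. Each of the following changes of $\Sigma$ can be produced by changing $f$, in an arbitrarily small neighbourhood of $z$, into another generic function.*

a. (Chord) *If $Z=N$: an arc of kind $0$ is added, joining two new points of Type 2 on the arc through $z$.*

b. (Zigzag) *The arc through $z$ is replaced by an arc of the same kind which contains a point of Type 1 with any prescribed $\mathrm{QI}\in\{0,\dots,q\}$.*

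**Proof.** We apply Lemma 4.1 with $K=\{z\}$.

For a, read (7) as a sheet S3 with $\varphi=c(t)+\sigma y$. Take for $\rho^{-1}(0)$ a circle of small radius $r$ with centre $(y,t)=(-r/2,t(z))$.

For b, read (7) as a sheet S1 or S2 with $\varphi=c(t)\pm w^2$. Take for $\rho^{-1}(0)$ the line $w=0$ with a small S-shaped bend, on which $t$ has one maximum and one minimum. On the middle piece of the bend, the sign of $\rho_w$ is reversed. So QI rises there by one if the sign in (7) is $+$, and falls by one if it is $-$. The first sign can be chosen when $\mathrm{QI}<q$, and the second when $\mathrm{QI}>0$. Now iterate. □

### 4.3. Switches

Let $z_0\neq z_1$ be points of Type 1 and of the same kind. The *switch* at $z_0,z_1$ is the following operation on the directed graph $\Sigma$. Cut at both points. Then join the incoming half at $z_0$ to the outgoing half at $z_1$, and the incoming half at $z_1$ to the outgoing half at $z_0$, by arcs of that same kind.

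**Lemma 4.3.** *Let $f$ be generic and let $z_0,z_1\in Z$ be as above. If $\dim Z=2$, assume that an arc $\gamma\subset Z$ joins them and meets $\Sigma$ only in its end points. Then the switch is realized by a generic function which equals $f$ near the points of Types 2 and 4. If $\dim Z=2$, the two new arcs are the long sides of a thin band along $\gamma$.*

**Proof.** We may assume that the same form $Q$ occurs in (7) at both points. If $\dim Z=2$, there is no $Q$. If $\dim Z\ge3$, we make the quadratic indices equal by a zigzag. In the latter case the curve $\Sigma\cap Z$ does not separate $Z$, so an arc $\gamma$ exists as well.

We choose $\gamma$ smooth and embedded. Near its ends we let it run in the surfaces $\{\eta=0,\ y=0\}$, transversally to $w=0$ and to the levels of $t$. The differentials of $f|_Z$ and $t|_Z$ are independent on $Z\setminus\Sigma$. By general position we may therefore assume that $t|_\gamma$ has finitely many critical points, and that none of them is critical for $f|_\gamma$.

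We construct a sheet around $\gamma$. At an interior point $z$ of $\gamma$ put

$$H_z=\{\zeta\in T_zZ\mid df(\zeta)=dt(\zeta)=0\}.$$

This space has dimension $q-1$ and does not contain the tangent of $\gamma$. Near each end, $d\eta$ maps $H_z$ isomorphically onto $\mathbb R^{q-1}$. These two trivializations extend over the whole arc, if necessary after replacing $\eta_1$ by $-\eta_1$ near $z_1$, which preserves $Q$. Hence $\eta$ extends to a map on a neighbourhood of $\gamma$ which vanishes on $\gamma$ and whose differential is an isomorphism on every $H_z$. If $Z=N$, we also extend $y$, as the product of $g$ with a positive function. Define

$$\varphi=f-Q(\eta)-\sigma y.\tag{11}$$

At an interior point of $\gamma$ we have $d\varphi=df$ on $T_zZ$. Therefore $(\varphi,t,\eta,y)$ are local coordinates there. Near the ends, $\varphi=c(t)\pm w^2$, so for $w\ne0$ the level sets of $(\varphi,t)$ agree locally with those of $(w,t)$. These two families of level sets thus form one foliation near $\gamma$. On its leaves $\varphi$ and $t$ are constant, and $(\eta,y)$ are local coordinates.

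Let $S$ be a thin disc around $\gamma$ in the surface $\{\eta=0,\ y=0\}$. Send $(p,\beta)$ to the point near $p$, on the leaf through $p$, with $(\eta,y)=\beta$. This map is a local diffeomorphism along $\gamma\times\{0\}$ and is injective there. So it embeds $S\times B$ if $S$ is thin and $B$ is small. By (11), its image is a sheet S1 or S2.

For a suitable $S$, the set $\{\xi\varphi=0\}$ consists of two short arcs $w=0$ through $z_0$ and $z_1$. The function $\xi\varphi$ changes sign across them, and we may take it positive in between. Apply Lemma 4.1 with $K=\gamma$. Choose an admissible $\rho$ whose negative set is the union of $\{\xi\varphi<0\}$ and a thin band along $\gamma$, with the corners rounded.

The new critical set in the sheet consists of two arcs. Each joins a half at $z_0$ to a half at $z_1$, and contains only points of Types 1 and 3. By Section 3.2 each has a single direction, so it joins an incoming half to an outgoing one. □

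## 5. Proof of the realization theorems

Let $f$ be generic. Since $m+s=1<n+1$, there are no points of Type 5. We call the points of Types 2 and 4 *nodes*. A node of Type 2 has one branch of each kind. A node of Type 4 has one branch of kind $+$ and one of kind $-$. The nodes of Type 4 are the $k\ge2$ critical points of $t|_N$, whatever $f$ may be.

Removing the nodes from $\Sigma$ leaves directed arcs, called *wires*, and circles, called *free*. Each has a definite kind. For each kind, the wires give a bijection from the outgoing to the incoming branches of that kind at the nodes. These three bijections form the *wiring*.

**Lemma 5.1.** *Let $f$ be smooth and generic, without free circles of kind $0$. There is a generic function which equals $f$ near the nodes, has no other nodes, and has any prescribed wiring and any prescribed number of free circles.*

**Proof.** A switch between a free circle and a wire absorbs the circle. A switch between two different wires composes the corresponding bijection with a transposition. A switch between two close points of one wire, along an arc parallel to it, splits off a free circle and preserves the wiring. Wires of the kinds $+$ and $-$ exist, because $k\ge2$.

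For $n\ge3$ all these switches are available, and the lemma follows. For $n=2$ the switches of kind $0$ are available, and so is the splitting off of circles. It remains to obtain prescribed bijections of the kinds $+$ and $-$ on the surface $N$, without free circles.

The set $\Lambda=\Sigma\cap N$ is a union of disjoint circles. It is the zero set on $N$ of $\det(D_xf,D_xg)$. This function changes sign across $\Lambda$, as one sees at the points of Type 1. Colour the components of $N\setminus\Lambda$, called *regions*, black and white according to the sign. A switch along an arc in a region gives a thin band the other colour. If the arc joins two different circles, then these merge and the region stays connected.

*Step 1.* A circle through a node of Type 4 carries both kinds. If it is not all of $\Lambda$, then one of its two adjacent regions has another boundary circle, because $N$ is connected. A switch merges the two circles. Repeating this, we make $\Lambda$ connected. In particular, no free circle is left.

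*Step 2.* For each wire of kind $-$, switch along a white arc which runs parallel to it and joins two points of kind $+$ just beyond its end nodes. The wire then lies on a *short* circle, which consists of this wire and one wire of kind $+$ and bounds a thin white disc. When all wires of kind $-$ have been treated, the remaining circles of $\Lambda$ are free and of kind $+$.

*Step 3.* Suppose that there are several black regions. Since $N$ is connected, some white region borders on two of them. It is not one of the thin discs, so all its boundary circles are free and of kind $+$. A switch across it unites the two black regions. Hence we may assume that there is only one black region.

*Step 4.* Any two circles can now be merged through the black region, at arbitrary points of Type 1 and kind $+$, and this region stays connected. First absorb the free circles. The bijections of the kinds $+$ and $-$ then pair the nodes in the same way. The prescribed bijection of kind $+$ differs from this pairing by a permutation. Each cycle of length $l$ of that permutation is a product of $l-1$ transpositions, each of which merges two different circles. So the prescribed bijection is obtained, without free circles.

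Steps 2–4 do not change the bijection of kind $-$. We finish by repeating them with the two kinds interchanged. □

**Proof of Theorem 2.2.** *Necessity.* The set $\Sigma$ is compact and nonempty, so it is a cubic graph. For odd $n$ it is bipartite by Theorem 2.1c. For even $n$, delete the at most $k$ edges which contain a point of Type 4. The remaining graph is bipartite. It contains all edges of kind $0$, and these form a perfect matching. Hence $\operatorname{def}(\Sigma)\le k$.

*Sufficiency.* Let $G$ satisfy (4) and have $2r$ vertices. We first construct an objective function with the right nodes.

At the critical points of $t|_N$ we have $D_xg=0$ and $D_tg\ne0$, and $D_x^2g$ is nonsingular. Choose a vector $c$ with $c^{\mathrm T}(D_x^2g)^{-1}c\ne0$ at all of them. For $f=c^{\mathrm T}x$ these points satisfy C1–C6 of [10]. So they are of Type 4, and the other g.c. points near them are of Type 1.

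Away from these points, the levels of $t|_N$ form a smooth family of manifolds. By jet transversality [2, 6], a small perturbation of $f$ supported away from the $k$ points leaves only nondegenerate critical points and generic birth–death points on these levels. We still have $D_xf\neq0$ on $W$. Thus $f$ is generic and has no g.c. points of Type 2 or of kind $0$.

The nodes of Type 4 come in two sorts, according as the branch of kind $+$ is outgoing or incoming. The direction of the other branch is then fixed by Section 3.2. For the present $f$, the wires of kind $+$ match the two sorts, so there are $k/2$ nodes of each. Now add $r$ chords by Lemma 4.2a. This creates $r$ sources and $r$ sinks of Type 2, and no free circle of kind $0$.

By Lemma 5.1 it suffices to subdivide $G$, and to assign directions and kinds to the pieces, so that the same collection of nodes appears. Circles without vertices get the kind $+$ and any direction.

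Let $n$ be odd. Direct all edges from one colour class to the other. By König's theorem, a bipartite cubic graph is the disjoint union of three perfect matchings. Give them the kinds $0,+,-$, and put $j=0$.

Let $n$ be even. Since $\operatorname{def}(G)\le k$, the vertices can be divided into sources and sinks so that some perfect matching joins sources to sinks and at most $k$ edges lie within a class. The two classes have equal size, and $G$ is cubic. Hence each class contains the same number $j\le k/2$ of edges. Subdivide each source–source edge by a sink and each sink–sink edge by a source. Direct all pieces from sources to sinks, and give the matching the kind $0$. The other pieces form disjoint cycles of even length, to which we assign the kinds $+$ and $-$ alternately.

In both cases we have $r$ sources and $r$ sinks of degree three, and $j$ nodes of degree two of each sort. Finally, replace $k/2-j$ short disjoint segments of a piece of kind $+$ by segments of kind $-$. Keep their direction if $n$ is odd, and reverse it if $n$ is even. Each replacement adds one node of each sort. The nodes now agree with those of $f$, and Lemma 5.1 gives $\Sigma\cong G$. □

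**Proof of Theorem 2.3.** Clearly b implies a, and a implies c by Theorem 2.1. Assume c. There are constraints $g$ on $\mathbb R^{d+1}$ as in Theorem 2.2 with $k$ arbitrarily large: take for $W$ a ball with many bumps, in general position. So Theorem 2.2 realizes $G$ in size $(d,0,1)$. Add $m$ variables, the equality constraints $h_i=x_{d+i}$, and the inactive constraints $g_2=\dots=g_s=1$. This changes neither the g.c. points nor their types. □

## 6. Vertices of Type 5 in dimension two

For $d=2$ the points of Type 5 also have degree three. We now consider components in which they are the only vertices. Here the number of inequality constraints becomes essential.

**Definition 6.1.** An *orientable $s$-cycle double cover* of a cubic graph is a list $C_1,\dots,C_s$, where each $C_j$ is a possibly empty union of disjoint directed circuits, such that every edge lies in exactly two of the $C_j$ and is traversed by them in opposite directions.

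**Theorem 6.1.** *Fix a size $(n,m,s)$ with $n-m=2$, and let $G$ be a connected cubic graph with at least one vertex. Then $G$ is homeomorphic to a component of $\Sigma$ with all vertices of Type 5, for some generic family of this size, if and only if $G$ has an orientable $s$-cycle double cover. In that case the family can be chosen with $W$ compact.*

**Proof.** Let $G$ be such a component. The set $J_0$ is constant along each edge, and by Section 3.3 it has two elements $i,j$. The full gradients $Dh_1,\dots,Dh_m,Dg_i,Dg_j\in\mathbb R^{n+1}$ are independent along the edge. At points of Type 4 this follows from conditions C2 and C5 of [10].

Let $C_i$ consist of the edges on which $g_i$ is active. Direct each of them by a tangent vector $\tau$ with

$$\det(Dh_1,\dots,Dh_m,Dg_i,Dg_j,\tau)>0,\tag{12}$$

where $j$ is the other active index. Each edge lies in exactly two of these sets, with opposite directions.

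At a vertex with active set $\{i,j,l\}$, the functions $h_1,\dots,h_m,g_i,g_j,g_l$ are local coordinates by condition D2 of [10]. The three edges are the positive parts of the last three coordinate axes. In $C_i$, the edge with active set $\{i,j\}$ is therefore outgoing exactly when $\det(Dh_1,\dots,Dh_m,Dg_i,Dg_j,Dg_l)>0$. Interchanging $j$ and $l$, we see that $C_i$ has one outgoing and one incoming edge at the vertex. So $C_1,\dots,C_s$ is an orientable double cover.

Conversely, let such a cover be given. As in the proof of Theorem 2.3, it suffices to treat $n=2$, $m=0$. Three different $C_j$ pass through each vertex, and their transitions from incoming to outgoing edge permute the three edges cyclically. Draw $G$ in the $(x_1,t)$-plane, allowing crossings, so that near each vertex the edges are straight, meet at angles of $120^\circ$, and all three circuits turn left.

Use the coordinate $x_2$ to separate the crossings. Thicken the resulting embedded graph to a thin surface $R\subset\mathbb R^3$ on which $(x_1,t)$ are local coordinates. A neighbourhood of $G$ is then $R\times(-\delta,\delta)$, where the second coordinate $y$ is the displacement in the $x_2$-direction. Each component of $R\setminus G$ runs along the left side of a circuit in some $C_j$, and we give it the label $j$. Components adjacent along an edge have different labels.

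There are bounded smooth functions $a_1,\dots,a_s$ on $R$ with the following two properties.

1. At each $p\in R$, the maximum of the $a_j(p)$ is attained exactly for the labels of the components whose closures contain $p$.
2. The differentials of these maximal functions are affinely independent at $p$.

To construct them near a vertex, take for $a_j$ the scalar product with the unit bisector of the sector labelled $j$. Near a point of an edge between the labels $i$ and $j$, let $a_i=-a_j$ be the signed distance to the edge, positive on the side $i$. Inside a component with label $j$, take $a_j=0$. In each case put the other functions equal to $-1$, and use a sufficiently small neighbourhood.

Patch these choices by a partition of unity, using only the first one near the vertices. Property 1 is preserved by convex combinations. So is Property 2 along an edge, since all local differences $a_i-a_j$ vanish on it and have normal derivatives of the same sign.

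For small $\varepsilon>0$ put

$$f=x_1,\qquad g_j(p,y)=y-\varepsilon a_j(p).\tag{13}$$

Since $\partial g_j/\partial x_2=1$, the vector $D_xf$ is independent of each single $D_xg_j$. On the other hand, any three vectors in $\mathbb R^2$ are dependent. Hence the g.c. points in $R\times(-\delta,\delta)$ are exactly the feasible points with at least two active constraints. By Property 1 they form the graph

$$G'=\{(p,\varepsilon\max_ja_j(p))\mid p\in G\}.$$

By Property 2, the full gradients of the active constraints are linearly independent along $G'$.

Keep the $g_j$ unchanged near $G'$, and extend them to $\mathbb R^3$ so that they equal $-1$ outside a bounded set. By [10, Theorem 2.1], an arbitrarily small perturbation of the data is generic, and $W$ remains compact. On a compact neighbourhood of $G'$, the g.c. points are still the feasible points with at least two active constraints. By the implicit function theorem they form a graph homeomorphic to $G$ in the interior of this neighbourhood. This graph is a component of $\Sigma$. Three constraints are active at its vertices, so these are of Type 5. □

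Tutte [15] proved that a cubic graph has an orientable 3-cycle double cover exactly when it is bipartite, and an orientable 4-cycle double cover exactly when it is 3-edge-colourable (see also [17]). So the components in Theorem 6.1 are the connected bipartite cubic graphs for $s=3$, and the connected 3-edge-colourable ones for $s=4$. In the latter case their recognition is NP-complete [7].

By Theorem 6.1, five constraints suffice for every connected bridgeless cubic graph if and only if the orientable 5-cycle double cover conjecture of Archdeacon [1] and Jaeger [8] holds for cubic graphs. That conjecture strengthens the cycle double cover theorem of 2026 and is listed as open in [13].
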